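# Clock-Free Market Models in Limit Order Book Trade Execution

Claude

*Autonomous unpublished manuscript*

***Abstract*—The execution model of Akbarzadeh, Tekin and van der Schaar measures the price from its value at the start of the trader's round, and treats this displacement as a time-homogeneous Markov chain. The market, however, does not know when a round starts. In this paper, we ask which chains are compatible with stationary price increments. First, we prove that if every price move can be undone and the round exceeds an explicit length, then the chain must be a Doob transform of a random walk. Four time slots suffice when the price moves by at most one tick, and eight suffice when the possible move sizes have no gaps. Then, with no assumption on the moves, we show that the only chains that remain compatible for all round lengths are mixtures of at most two random walks. In both cases, the optimal execution policy is myopic. Finally, for one-tick markets with $L$ time slots, we determine the strongest mean reversion that the model can represent. Exploiting mean reversion earns at most $(1+o(1))(\pi/6)^{3/2}L^{-1/2}$ ticks per share, with a sharp constant, whereas exploiting momentum can earn an amount linear in $L$.**

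***Index Terms*—Limit order book, Markov chain, stationary increments, exchangeability, Doob transform.**

## I. Introduction

A trader who learns to liquidate a position must decide what to call the state of the market. Price levels are a poor choice, because tomorrow's levels may never have been seen. Akbarzadeh, Tekin and van der Schaar [1] instead use the displacement of the bid price since the beginning of the current round. They model it as a Markov chain with an arbitrary unknown transition matrix, derive the optimal policy, and show that their algorithm GLOBE learns this policy with bounded regret.

This state depends on the trader as well as on the market. Two traders who arrive one time slot apart observe the same prices but different states. If neither affects the price and neither arrival time is special, then the same transition matrix should describe both. We ask which matrices have this property, and call them *clock-free*.

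Random walks are clock-free, but for them the state is useless. The question is therefore whether the state can carry any information, and if so, of what kind. We find that the two traders' descriptions can agree only if the order of the price moves within a round is irrelevant. The argument starts from a simple observation: a sequence of moves that returns to its starting price can be run twice, and this forces its probability to be the same from every state.

The contributions are as follows:

- We characterize the clock-free chains whose moves can be undone, for rounds longer than an explicit threshold. With moves of at most $K$ ticks, they have at most $4K-1$ parameters, however many states there are.
- We characterize, with no further assumption, the chains on the integers that are clock-free for every round length.
- We show that the optimal policy needs no dynamic programming. For one-tick markets, we obtain sharp bounds on mean reversion and on its value to the trader.

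Section II discusses related work and Section III formulates the problem. Sections IV and V treat finite and arbitrarily long rounds. Section VI gives the consequences for trading, Section VII gives counterexamples that explain the assumptions, and Section VIII concludes.

## II. Related Work

### A. Trade Execution and Learning

Almgren and Chriss [2] assume that the unaffected price is a random walk. Reinforcement learning methods [3], [4] use market variables such as the spread and the volume, which do not depend on the trader's arrival time. The model of [1] is a Markov decision process with an exogenous state, a class for which general regret bounds were recently obtained in [5], [6]. These analyses take the Markov property as given. We study what that property implies for the particular state of [1].

### B. Exchangeability and Doob Transforms

An infinite stationary sequence is exchangeable if its predictive distributions form a martingale [7], or if its empirical distributions form a reverse martingale [8]. In [9], exchangeability is characterized by symmetry of the predictive distribution in the past observations, together with symmetry in the next two. Lemma 4 below shows that stationarity can replace the second condition on countable alphabets.

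When exchangeability is assumed, sufficiency of the sum is known to lead to mixtures of exponential families [10]. The second half of our proof of Theorem 2 is an argument of that type. The closest precedent for our question is the characterization of mixed Poisson processes among Markov counting processes [11], [12], where all jumps equal $+1$.

Doob transforms are known to arise when Markov processes share their bridges [13]–[15], and Brownian motion with a hyperbolic tangent drift [13] is the continuous analogue of our momentum example. In our problem, no relation between bridges is given, and it must be derived from stationarity over a single finite round. To our knowledge, neither the resulting classification nor the bounds of Theorem 3 have appeared before. Table I summarizes the comparison.

**TABLE I. Comparison With Related Works**

| | Hypothesis | Conclusion |
|---|---|---|
| [7], [8] | Infinite stationary sequence, martingale condition | Exchangeable |
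| [10] | Infinite exchangeable sequence, sufficient sum | Mixture of an exponential family |
| [11], [12] | Markov counting process, stationary increments | Mixed Poisson process |
| Theorem 1 | Markov chain, undoable moves, stationary increments over one round | Exchangeable, Doob transform |
| Theorem 2 | Any Markov chain on $\mathbb Z$ with stationary increments | Mixture of at most two random walks |

## III. Problem Formulation

### A. States

A round has $L\ge3$ time slots and $n:=L-1$ price moves. As in [1], the bid price in slot $l$ is $p_b(1)+\sigma M_l$, where $(M_l)$ is a Markov chain on $\mathbb Z$ with $M_1=0$ and transition matrix $P$. We hold $\sigma>0$ fixed and call it a tick. The moves are $\xi_t:=M_{t+1}-M_t$.

### B. Notation

A *word* $w$ is a finite sequence of integers, with length $|w|$ and sum $s(w)$. Juxtaposition denotes concatenation. A *loop* is a word with sum zero. Let $P_m(w)$ be the probability that the chain, started at $m$, begins with the moves $w$, and let $p(w):=P_0(w)$. Thus $p(uw)=p(u)P_{s(u)}(w)$. For a weight function $q$ on moves, we put $q(w):=\prod_iq(w_i)$. We write $y^\pm:=\max\{\pm y,0\}$. Intervals of states are intervals of integers.

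Let $\mathcal D:=\{x:p(x)>0\}$. Except in Section V, this set is finite, as in [1], and differs from $\{0\}$. We choose the tick so that $\gcd\mathcal D=1$ and put $K:=\max_{x\in\mathcal D}|x|$. We call $\mathcal D$ *gapless* if it contains $\pm1,\dots,\pm K$. Finally, $\mathcal R_j$ is the set of sums of words over $\mathcal D$ of length at most $j$.

### C. Actions and the Optimal Policy

The trader has $W$ shares and nonnegative caps $A_1,\dots,A_L$ that sum to $W$. It sells $a_l\in\{0,\dots,A_l\}$ shares in each slot $l<L$, and the remainder in slot $L$. By [1, Theorem 1], expected revenue is maximized by

$$a_l=\begin{cases}A_l&\text{if }\mathbb E[M_L\mid M_l]\le M_l,\\0&\text{otherwise.}\end{cases}\tag{1}$$

The *gain* $G$ is the expected revenue of this policy minus that of the best deterministic schedule with the same caps, divided by $\sigma W$. It is the value of observing the market state, in ticks per share.

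### D. Clock-Free Markets

*Definition 1:* The market is *clock-free* if $(\xi_1,\dots,\xi_n)$ has the law of $n$ consecutive terms of a stationary sequence.

Equivalently,

$$\sum_a p(aw)=p(w)\qquad\text{for all }|w|\le n-1.\tag{2}$$

Necessity is clear, and a law satisfying (2) extends to a stationary Markov chain of order $n-1$. In a clock-free market, all $n$ moves lie in $\mathcal D$ almost surely.

The requirement is mild. If a round starts at one of $T$ consecutive times chosen uniformly in any price record, then the law of its moves satisfies (2) up to an error of $1/T$.

*Assumption 1:* Every move can be undone: $p(x,-x)>0$ for all $x\in\mathcal D$.

*Assumption 2:* At least one of the following holds: (a) $K=1$ and $L\ge4$; (b) $\mathcal D$ is gapless and $L\ge8$; (c) $L>6K$.

In a clock-free market, Assumption 1 implies $\mathcal D=-\mathcal D$. The experiments in [1] use $L=4$.

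## IV. Form of the Transition Probabilities

*Theorem 1:* Under Assumptions 1 and 2, the following are equivalent.

1. The market is clock-free.
2. The moves $\xi_1,\dots,\xi_n$ are exchangeable.
3. There are $q:\mathbb Z\to[0,\infty)$ with support $\mathcal D$, and $h:\mathbb Z\to\mathbb R$ with $h(0)=1$ and $h>0$ on $\mathcal R_{n-1}$, such that

$$\sum_xq(x)h(m+x)=h(m),\qquad m\in\mathbb Z,\tag{3}$$

$$P(m,m+x)=q(x)\frac{h(m+x)}{h(m)},\qquad m\in\mathcal R_{n-1},\ x\in\mathbb Z.\tag{4}$$

The weights $q$ need not sum to one. By telescoping, (4) gives

$$p(w)=q(w)h(s(w))\tag{5}$$

for $|w|\le n$. In particular, $h\ge0$ on $\mathcal R_n$.

The recurrence (3) has order $2K$, and replacing $(q(x),h(m))$ by $(q(x)\lambda^x,h(m)\lambda^{-m})$ with $\lambda>0$ leaves $P$ unchanged. Hence there are at most $(2K+1)+(2K-1)-1=4K-1$ parameters. An unrestricted chain with moves in $[-K,K]$ has $2K(2K(L-2)+1)$.

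The proof uses three lemmas. The first needs neither assumption.

*Lemma 1:* In a clock-free market, let $\ell$ be a loop and let $p(w)>0$, with $|w|+2|\ell|\le n$. Then $P_{s(w)}(\ell)=p(\ell)$.

*Proof:* Let $t=|w|$ and $Y=P_{M_{t+1}}(\ell)$. The moves after the first $t$ begin with $\ell$ with probability $\mathbb E[Y]$. Since $\ell$ returns to its starting state, they begin with $\ell\ell$ with probability $\mathbb E[Y^2]$. By stationarity, these probabilities equal $p(\ell)$ and $p(\ell\ell)=p(\ell)^2$. Hence $Y$ has mean $p(\ell)$ and variance zero. ■

Under Assumption 1, apply Lemma 1 to the loops $(x,-x)$. By induction, every word over $\mathcal D$ of length at most $n-3$ has positive probability. Therefore,

$$P_m(x)>0\qquad\text{for }x\in\mathcal D,\ m\in\mathcal R_{n-4},\tag{6}$$

$$P_m(\ell)=p(\ell)\qquad\text{for loops with }|\ell|\ge2,\ m\in\mathcal R_{n-2|\ell|}.\tag{7}$$

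Let $r:=2$ if $\mathcal D$ is gapless, and $r:=2K$ otherwise. Assumption 2 gives $r\le n-1$. In the next two lemmas, the market is clock-free and both assumptions hold.

*Lemma 2:* There are $q>0$ on $\mathcal D$ and $h$ on $\mathcal R_r$ such that (5) holds for all words over $\mathcal D$ of length at most $r$.

*Proof:* See Appendix B. ■

Lemma 1 says nothing about states that can be reached only near the end of a round. The next lemma covers them.

*Lemma 3:* For any pair $(q,h)$ as in Lemma 2, $h$ extends uniquely to a solution of (3), and (5) then holds for all words over $\mathcal D$ of length at most $n$.

*Proof:* See Appendix C. ■

*Proof of Theorem 1:* Statement 3 implies statement 2 by (5). An exchangeable vector satisfies (2), so statement 2 implies statement 1.

Assume statement 1. Lemmas 2 and 3 give (3) and (5), so $h(0)=1$ and $h\ge0$ on $\mathcal R_n$. If $h(m)=0$ for some $m\in\mathcal R_{n-1}$, then (3) forces $h(m+x)=0$ for all $x\in\mathcal D$. Since $\mathcal D$ is symmetric, we can follow a shortest word for $m$ backward and obtain $h(0)=0$, a contradiction. Thus $h>0$ on $\mathcal R_{n-1}$, and (4) follows from $P_{s(w)}(x)=p(wx)/p(w)$. ■

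Theorem 1 concerns the law of one round. The regret analysis in [1] also treats different rounds as independent, and the rounds in its experiments are consecutive. Together, these conditions leave only random walks.

*Corollary 1:* Under Assumptions 1 and 2, suppose that the stationary sequence in Definition 1 makes the moves of two consecutive rounds, $(\xi_1,\dots,\xi_n)$ and $(\xi_{n+2},\dots,\xi_{2n+1})$, independent. Then $\xi_1,\dots,\xi_n$ are i.i.d. and $G=0$.

*Proof:* Let $j\le n-2$. By stationarity, $\xi_{j+2}$ is independent of $(\xi_1,\dots,\xi_j)$. By exchangeability, so is $\xi_{j+1}$. Hence the first $n-1\ge r$ moves are i.i.d., and Lemma 3 applies with $q(x)=p(x)$ and $h\equiv1$. All $n$ moves are therefore i.i.d., and (1) is deterministic. ■

## V. Arbitrarily Long Rounds

In this section, we drop both assumptions and allow unbounded moves.

*Lemma 4:* Let $(\xi_t)_{t\in\mathbb Z}$ be stationary with values in a countable set. Suppose that, for every $t\ge1$, the conditional law of $\xi_{t+1}$ given $\xi_1,\dots,\xi_t$ is a symmetric function $f_t(\xi_1,\dots,\xi_t)$. Then there is a random distribution $Q$ given which $\xi_1,\xi_2,\dots$ are i.i.d. with law $Q$.

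*Proof:* Let $Q_j$ be the conditional law of $\xi_{j+1}$ given $(\xi_i)_{i\le j}$. By stationarity and martingale convergence, almost surely

$$f_t(\xi_{1-t},\dots,\xi_0)\to Q_0,\qquad f_t(\xi_{2-t},\dots,\xi_1)\to Q_1.$$

Since the alphabet is countable, Poincaré recurrence shows that almost surely $\xi_{1-t}=\xi_1$ for infinitely many $t$. For these $t$, the two arguments of $f_t$ are permutations of each other. Thus $Q_0=Q_1$, and by stationarity all $Q_j$ equal a single $Q$. Successive conditioning shows that, given $(\xi_i)_{i\le0}$, the sequence continues with $w$ with probability $Q(w)$. ■

*Theorem 2:* If a Markov chain on $\mathbb Z$ started at $0$ is clock-free for every $L$, then it is a mixture of two random walks whose step distributions $q_0,q_1$ satisfy one of the following:

(a) $q_1(x)=e^{\theta x}q_0(x)$ for all $x$, for some $\theta\ge0$;

(b) $q_0$ has no positive steps, $q_1$ has no negative steps, and $q_0(0)=q_1(0)$.

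Conversely, every such mixture is a time-homogeneous Markov chain that is clock-free for every $L$.

*Proof:* See Appendix D. ■

The case $\theta=0$ is a single random walk, and it is the only case with ergodic increments. Otherwise, the state is merely evidence about one hidden binary variable, which never changes.

## VI. Form of the Optimal Policy and Gain Analysis

Let $\mu(m):=\sum_xxP(m,m+x)$ be the one-step drift.

*Corollary 2:* In a clock-free market satisfying Assumptions 1 and 2, it is optimal to sell $A_l$ if $\mu(M_l)\le0$, and to sell nothing otherwise. Moreover,

$$G=\frac1W\sum_{l<L}A_l(L-l)\min\{\mathbb E[\mu(M_l)^+],\mathbb E[\mu(M_l)^-]\}.\tag{8}$$

The same holds for the chains of Theorem 2 with integrable moves.

*Proof:* By exchangeability, the remaining moves are identically distributed given the earlier ones. Hence $\mathbb E[M_L-M_l\mid M_l]=(L-l)\mu(M_l)$, and (1) gives the policy. Up to a term that does not depend on the actions, the expected revenue is $-\sigma\sum_{l<L}(L-l)\mathbb E[a_l\mu(M_l)]$. In units of $\sigma A_l(L-l)$, slot $l$ contributes $\mathbb E[\mu(M_l)^-]$ under the optimal policy and $(\mathbb E[\mu(M_l)])^-$ under the best deterministic schedule. Subtracting gives (8). ■

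Exchangeability also makes $\gamma:=\operatorname{Cov}(\xi_1,\xi_2)$ the covariance at every lag within a round. This excludes short-lived reversals of the kind in Roll's model [16], whose covariance is negative at lag one and zero at lag two. It also gives the classical bound $\gamma\ge-\operatorname{Var}(\xi_1)/(n-1)$ [17]. For one-tick markets, the true limit on negative correlation is smaller by a factor of order $n$.

*Theorem 3:* Consider a clock-free market with $K=1$ and $L\ge4$ that satisfies Assumption 1. Let $z:=P(0,0)$.

1. On $[-n+1,n-1]$, the drift $\mu$ is strictly increasing, constant or strictly decreasing according as $\gamma>0$, $\gamma=0$ or $\gamma<0$.
2. We have
$$\gamma\ge-(1-z)^2\tan^2\frac{\pi}{2n},$$
and equality is attained for every $n\ge3$ and $0\le z<1$.
3. If $\gamma\le0$, then $G\le n^{-1/2}$. The supremum of $G$ over all such markets and all inventories and caps is
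$$(1+o(1))\left(\frac\pi6\right)^{3/2}\frac1{\sqrt n}\qquad\text{as }n\to\infty.$$

*Proof:* See Appendix E. ■

Thus the optimal policy uses a single price threshold, which is the same in every slot. It sells below the threshold if $\gamma>0$ and above it if $\gamma<0$.

The two cases have very different values. The gain from mean reversion vanishes as the round grows, although the price then has more time to revert. For momentum, take $h(m)=\cosh\theta m$ and $q(\pm1)=1/(2\cosh\theta)$ with $\theta>0$. This is an equal mixture of two walks with drifts $\pm\tanh\theta$, and $\mu(m)=\tanh\theta\tanh\theta m$. Both expectations in (8) tend to $(\tanh\theta)/2$ as $l$ grows, so equal caps give $G\sim(L/4)\tanh\theta$.

## VII. Illustrative Results

Each market below is clock-free but has moves that are not exchangeable.

### A. Three Time Slots

Let $L=3$. Give the moves $(-1,0,1)$ probabilities $(\frac13,\frac13,\frac13)$ at state $0$, $(\frac13,\frac12,\frac16)$ at state $1$, and $(\frac13,\frac16,\frac12)$ at state $-1$. Both moves are uniformly distributed, so (2) holds. Assumption 1 holds too, but $p(1,0)=\frac16\ne\frac19=p(0,1)$. Hence the threshold in Assumption 2(a) is exact.

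### B. Gaps Between Move Sizes

Let $K\ge3$, $\mathcal D=\{\pm(K-1),\pm K\}$, $3\le L\le K+1$ and $j=L-2$. Moves are uniform on $\mathcal D$, except that

$$P_m(x)=\tfrac14+\tfrac18(-1)^{jK-m}\operatorname{sgn}x\qquad\text{for }m\ge j(K-1).$$

Since $j(K-1)>(j-1)K$, the exceptional states are reached within $j$ moves only by words in $\{K-1,K\}^j$. Changing the first move from $K$ to $K-1$ reverses the perturbation, so (2) holds. Assumption 1 also holds. However, $p(K,\dots,K,-K)=\frac12p(-K,K,\dots,K)$ for these words of length $n$. Hence the threshold in Assumption 2(c) must grow linearly in $K$.

### C. Moves That Cannot Be Undone

For any $L\ge4$, let the moves be a uniformly random cyclic shift of the word $(1,2,4,\dots,4)$ of length $n$. This law satisfies (2). A state congruent to $0$, $1$ or $2$ modulo $4$ has only one possible history, and from a state congruent to $3$ all remaining moves equal $4$. The displacement is therefore a time-homogeneous Markov chain. Yet $p(1,2)=1/n$ and $p(2,1)=0$. Hence no round length allows Assumption 1 simply to be dropped.

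## VIII. Conclusion

We determined when the displacement from the arrival price can be a Markov chain in a market that is indifferent to the arrival time. Under explicit conditions, the chain is a Doob transform of a random walk and the optimal policy is myopic. In one-tick markets, the state can express strong momentum but almost no mean reversion.

These results concern the exact model. They leave the regret bound of [1] intact and do not rule out its use as an approximation. We have not determined the smallest thresholds in Assumptions 2(b) and 2(c), or the analogue of Theorem 3 for $K>1$.

## Appendix A. Sums of Moves

Let $\mathcal D$ be symmetric with $\gcd\mathcal D=1$. We need three facts, which follow from standard zero-sum arguments.

**(F1)** A word over $\mathcal D$ with sum in $(-K,K]$ can be reordered so that all its partial sums lie in $(-K,K]$.

Append a positive move when the current sum is nonpositive, and a negative move otherwise. This keeps the sum in $(-K,K]$. Once the required sign is exhausted, the remaining moves lead monotonically to the total.

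**(F2)** $[-K,K]\subseteq\mathcal R_{r-1}$.

**(F3)** If $j\ge r$, $m\in\mathcal R_j$ and $m>K$, then $m-K\in\mathcal R_{j-1}$.

Both are immediate when $\mathcal D$ is gapless, since then $\mathcal R_j=[-jK,jK]$. Otherwise $r=2K$. For (F2), take a shortest word with a given sum in $[0,K]$ and reorder it by (F1). Its partial sums, including the empty sum, are distinct. It therefore has at most $2K-1$ moves. Negative sums follow by symmetry.

For (F3), if $m\in\mathcal R_{j-2}$, append $-K$. Otherwise, a shortest word for $m$ has at least $2K-1$ moves. At most $K-1$ of them have absolute value below $K$. Indeed, among any $K$ such moves, some nonempty subset has sum divisible by $K$, and can be replaced by fewer moves $\pm K$. So at least $K$ moves equal $\pm K$. By minimality they have the same sign, which is positive because $m>0$ and $K^2>(K-1)^2$. Delete one of them.

## Appendix B. Proof of Lemma 2

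Assumption 2 leaves three cases.

*Case 1: $K=1$ and $n\ge3$.* Lemma 1 with the loop $(0)$ gives $P_{\pm1}(0)=p(0)$. Next, (2) gives $\sum_ap(a,1)=\sum_ap(1,a)$. The terms with $a=0$ and $a=1$ cancel, so $p(-1,1)=p(1,-1)=:b^2$ with $b>0$. Take

$$q(\pm1)=b,\quad q(0)=p(0),\quad h(0)=1,\quad h(\pm1)=\frac{p(\pm1)}b,\quad h(\pm2)=\frac{p(\pm1,\pm1)}{b^2}.$$

Then (5) holds for $|w|\le2$.

*Case 2: $\mathcal D$ is gapless and $n\ge7$.* By (6), we can define $h>0$ on $[-2K,2K]$ by $h(0)=1$ and $h(m+1)=h(m)P_m(1)$. For $m$ and $m+x$ in this interval, put

$$\tilde P_m(x):=P_m(x)\,h(m)/h(m+x).$$

Products of $\tilde P$ and of $P$ agree along loops. We have $\tilde P_m(1)=1$, and (7) gives $\tilde P_m(-1)=p(1,-1)$.

Now let $|m|\le K$. Lemma 1 gives $\tilde P_m(0)=p(0)$. For $2\le x\le K$,

$$\frac{P_m(x,-1,1-x)}{P_m(x-1,1-x)}=p(1,-1)\,\frac{\tilde P_m(x)}{\tilde P_m(x-1)}.$$

The left side does not depend on $m$, by (7) and $m\in\mathcal R_1\subseteq\mathcal R_{n-6}$. By induction on $x$, neither does $\tilde P_m(x)$. The loops $(-x,1,x-1)$ and $(1-x,x-1)$ treat negative moves in the same way. Thus $\tilde P_m(x)=q(x)>0$ for $|m|\le K$ and $x\in\mathcal D$, which gives (5) for $|w|\le2$.

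*Case 3: $\mathcal D$ is not gapless.* Here $K\ge3$ and $n\ge6K$. By (F2), $[-K,K]\subseteq\mathcal R_{n-4K}\subseteq\mathcal R_{n-8}$.

We first construct $q$. Consider the directed graph on $[-K,K-1]$ whose edges are the moves in $\mathcal D$. Give the edge from $m$ to $m+x$ the weight $P_{m+1}(x)/P_m(x)$, which is positive by (6). A simple cycle has at most $2K$ edges, so its weights have product one by Lemma 1 and (7). The same then holds for every closed walk.

Every edge has a reverse edge. As in Kolmogorov's cycle criterion [18], we multiply weights along paths from a root in each component, and obtain $g>0$ such that

$$P_{m+1}(x)/P_m(x)=g(m+x)/g(m)$$

on every edge. Define $k$ on $[-K,K]$ by $k(-K)=1$ and $k(m+1)=k(m)g(m)$. Then $P_m(x)k(m)/k(m+x)$ takes one value $q(x)>0$ for all $m$ with $m,m+x\in[-K,K]$. Hence

$$P_m(\ell)=q(\ell)\quad\text{for every loop over }\mathcal D\text{ whose path from }m\text{ stays in }[-K,K].\tag{9}$$

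Next, let $x,y\in\mathcal D$. The loops $(x,y,-y,-x)$ and $(y,x,-y,-x)$ together span a distance of at most $2K$, so both stay in $[-K,K]$ from some common starting state. By (9) and (7), they have equal probabilities from every $m\in\mathcal R_{n-8}$. Cancelling the positive factor $P_{m+x+y}(-y,-x)$ gives $P_m(x,y)=P_m(y,x)$. Thus $p$ is invariant under permutations of words of length at most $n-6$.

Since $n-6\ge4K$, (F1) and (9) now give $p(\ell)=q(\ell)$ for all loops over $\mathcal D$ of length at most $4K$. Let $u,v$ be words over $\mathcal D$ of length at most $2K$ with the same sum $m$, and let $\bar v$ be $v$ with all signs changed. The loops $u\bar v$ and $v\bar v$ give

$$p(u)P_m(\bar v)=q(u)q(\bar v),\qquad p(v)P_m(\bar v)=q(v)q(\bar v).$$

Hence $p(u)/q(u)=p(v)/q(v)$, and we define $h(m)$ as this common value. ■

## Appendix C. Proof of Lemma 3

We begin with a uniqueness property.

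**(U)** Let $j\ge r$. If $f:\mathcal R_j\to\mathbb R$ vanishes on $[-K,K]$ and satisfies $\sum_xq(x)f(m+x)=f(m)$ for all $m\in\mathcal R_{j-1}$, then $f=0$.

Otherwise, choose $m$ with $f(m)\ne0$ and $|m|$ minimal. By symmetry of $\mathcal D$, we may suppose $m>K$. By (F3), the equation holds at $m-K$. Apart from $m$, it involves only points of $[m-2K,m-1]$, whose absolute values are below $m$. Hence $q(K)f(m)=0$, a contradiction.

*Induction basis:* The identity $\sum_xp(wx)=p(w)$ shows that $h$ satisfies (3) on $\mathcal R_{r-1}$. Its values on $[-K,K]$ extend uniquely to a solution on $\mathbb Z$: solve (3) for $h(m+K)$ at $m=1,2,\dots$, and for $h(m-K)$ at $m=-1,-2,\dots$. By (U), this solution agrees with the given $h$ on $\mathcal R_r$. So (5) holds for it when $|w|\le r$.

*Induction step:* Suppose that (5) holds for $|w|\le j$, where $r\le j<n$. Fix $x\in\mathcal D$ and put

$$f(m):=h(m)P_m(x)-q(x)h(m+x).$$

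For $|w|\le j$, we have

$$p(wx)-q(wx)h(s(wx))=q(w)f(s(w)).\tag{10}$$

Thus $f=0$ on $\mathcal R_{j-1}$, which contains $[-K,K]$ by (F2). For $|w|\le j-1$, apply (10) to $aw$ and sum over $a\in\mathcal D$. By (2) and (3),

$$q(w)\sum_aq(a)f(s(w)+a)=p(wx)-q(wx)h(s(wx))=q(w)f(s(w)).$$

By (U), $f=0$ on $\mathcal R_j$. Then (10) gives (5) for words of length $j+1$. ■

## Appendix D. Proof of Theorem 2

The moves form a stationary sequence, which we extend to all integer times. The conditional law of $\xi_{t+1}$ given $\xi_1,\dots,\xi_t$ depends only on their sum. By Lemma 4, $p(w)=\mathbb E[Q(w)]$ for a random distribution $Q$ on $\mathcal D$.

Let $u,v$ have positive probabilities and the same sum, and put $Z=Q(u)/p(u)-Q(v)/p(v)$. For every word $w$, the Markov property gives

$$\mathbb E[ZQ(w)]=\frac{p(uw)}{p(u)}-\frac{p(vw)}{p(v)}=0.$$

Taking $w=u$ and $w=v$ yields $\mathbb E[Z^2]=0$. Hence, almost surely and simultaneously for all such pairs,

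$$Q(u)/p(u)=Q(v)/p(v).\tag{11}$$

With $v$ empty, this gives $Q(\ell)=p(\ell)$ for every loop of positive probability. The same equality is immediate when $p(\ell)=0$. In particular, $Q(0)=p(0)$.

Fix a positive $x_0\in\mathcal D$ and a negative $y_0\in\mathcal D$. Put $U=Q(x_0)^{1/x_0}$ and $V=Q(y_0)^{1/|y_0|}$. If a sign is absent from $\mathcal D$, set the corresponding variable to zero.

For positive $x\in\mathcal D$, apply (11) to $x_0$ copies of $x$ and $x$ copies of $x_0$. Both words have positive probability by Jensen's inequality. Treating negative moves likewise, we obtain deterministic constants $c_x>0$ with

$$Q(x)=c_xU^x\quad(x>0),\qquad Q(x)=c_xV^{|x|}\quad(x<0),\qquad x\in\mathcal D.$$

If both signs occur, the loop with $|y_0|$ copies of $x_0$ and $x_0$ copies of $y_0$ has weight $(UV)^{x_0|y_0|}$ under $Q$. So in all cases $UV$ is a constant.

If this constant is positive, then $Q(x)=c'_xU^x$ on $\mathcal D$ for deterministic $c'_x>0$. The function $t\mapsto\sum_xc'_xe^{tx}$ is strictly convex where it is finite, and equals one at $t=\log U$. Hence $U$ has at most two values, which gives (a).

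Suppose the constant is zero. On the event $V=0$, the equation $\sum_{x>0}Q(x)=1-p(0)$ determines $U$. Likewise, $V$ is determined on the event $U=0$. So either $Q$ is deterministic, which is (a) with $\theta=0$, or it has two values as in (b).

Conversely, any mixture of random walks has stationary increments. In case (a), if $q_1$ has weight $\beta$, then the probability of $w$ is $q_0(w)(1-\beta+\beta e^{\theta s(w)})$. The law of the next move thus depends only on $s(w)$. In case (b), a nonzero state identifies the walk. State $0$ occurs only after zero moves, which leave the mixing weights unchanged. Both mixtures are therefore time-homogeneous Markov chains. ■

## Appendix E. Proof of Theorem 3

Apply Theorem 1, and rescale $(q,h)$ so that $q(1)=q(-1)=b>0$. Then $q(0)=z$, and (3) becomes

$$h(m+1)+h(m-1)=2c\,h(m),\qquad c:=\frac{1-z}{2b}>0.$$

By this recurrence, $\Delta:=h(m+1)h(m-1)-h(m)^2$ does not depend on $m$. Using (5), $h(\pm2)=h(\pm1)^2+\Delta$ and $h(1)h(-1)=1+\Delta$, we get

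$$\gamma=b^2\big(h(2)-2+h(-2)\big)-b^2\big(h(1)-h(-1)\big)^2=4b^2\Delta.$$

*Part 1:* We have

$$\mu(m)=b\,\frac{h(m+1)-h(m-1)}{h(m)}=2b\,\frac{h(m+1)}{h(m)}-(1-z).$$

Thus $\mu(m)-\mu(m-1)=2b\Delta/(h(m)h(m-1))$, which has the sign of $\gamma$. In particular, $G=0$ if $\gamma=0$.

*Part 2:* Assume $\Delta<0$. Reflecting the state changes neither $\gamma$ nor (8), and we use this freely. Recall that $h>0$ on $[-n+1,n-1]$ and $h(\pm n)\ge0$.

If $c=\cosh\theta$ with $\theta>0$, then $\Delta<0$ means that $e^{\theta m}$ and $e^{-\theta m}$ have coefficients of opposite signs in $h$. After reflection, $h(m)=\sinh(\theta(m+a))/\sinh\theta a$ with $a\ge n$. Hence

$$\gamma=-(1-z)^2\frac{\tanh^2\theta}{\sinh^2\theta a}\ge-\frac{(1-z)^2}{n^2}.$$

If $c=1$, then after reflection $h(m)=1+m/a$ with $a\ge n$, and $\gamma=-(1-z)^2/a^2$. Both cases satisfy the claimed bound, since $\tan(\pi/2n)>1/n$. In both, $h$ is increasing, so $\mu>0$ and $G=0$.

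In the remaining case, $c=\cos\theta$ with $0<\theta<\pi/2$. After reflection,

$$h(m)=\frac{\cos(\theta m+\varphi)}{\cos\varphi},\qquad0\le\varphi<\frac\pi2.$$

Steps of size $\theta$ cannot skip an interval on which the cosine is negative. The sign conditions on $h$ are therefore equivalent to $n\theta+\varphi\le\pi/2$. Hence

$$-\gamma=(1-z)^2\frac{\tan^2\theta}{\cos^2\varphi}\le(1-z)^2\frac{\tan^2\theta}{\sin^2n\theta}\le(1-z)^2\tan^2\frac\pi{2n}.$$

The last step holds because $(\tan\theta)/\theta$ and $\theta/\sin n\theta$ increase for $0<\theta\le\pi/(2n)$. Equality holds at $\theta=\pi/(2n)$ and $\varphi=0$, which defines a clock-free market by Theorem 1.

*Part 3:* Only the cosine case remains. For $|m|\le n-1$,

$$h(m)\mu(m)=-(1-z)\tan\theta\,(\sin\theta m+\tan\varphi\cos\theta m).$$

Since $\tan\varphi\cos\theta m\ge0$, it follows that $h(m)\mu(m)^+\le\theta\tan\theta\cdot m^-$.

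By (5), $\mathbb P(M_{t+1}=m)=q^{*t}(m)h(m)$, where $q^{*t}$ is the $t$-fold convolution of $q$. The total mass of $q$ is $z+(1-z)/\cos\theta\le1/\cos\theta$. After normalization, $q$ is the step distribution of a simple symmetric walk with pauses. Let $S_t$ be the walk without pauses and $\beta_t:=\mathbb E[S_t^-]$. Since $\beta_t$ is nondecreasing, conditioning on the number of pauses gives

$$\mathbb E[\mu(M_{t+1})^+]\le\theta\tan\theta\,(\cos\theta)^{-t}\beta_t.$$

Put $\theta_n=\pi/(2n)$. By (8) and $\theta\le\theta_n$,

$$G\le\frac{C_n}{n^2}\max_{0\le t<n}(n-t)\beta_t,\qquad C_n:=\frac{\pi^2}4\,\frac{\tan\theta_n}{\theta_n}(\cos\theta_n)^{-n}.\tag{12}$$

The functions $(\tan\theta)/\theta$ and $-(\log\cos\theta)/\theta$ are increasing, so $C_n$ decreases from $C_3=4\pi/3$ to $\pi^2/4$. Moreover, $\beta_t\le\sqrt t/2$ and $(n-t)\sqrt t\le2n^{3/2}/(3\sqrt3)$. Thus

$$G\le\frac{4\pi}{9\sqrt3}\,n^{-1/2}<n^{-1/2}.$$

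Since $\beta_t\sim\sqrt{t/(2\pi)}$, the bound on $G$ in (12) is asymptotic to

$$\frac{\pi^2}4\cdot\frac2{3\sqrt3}\cdot\frac1{\sqrt{2\pi n}}=\left(\frac\pi6\right)^{3/2}\frac1{\sqrt n}.$$

For the matching lower bound, take $z=\varphi=0$ and $\theta=\theta_n$, and let $A_{t+1}=W$ for $t=\lfloor n/3\rfloor$. By symmetry, the two expectations in (8) are equal, and

$$G=(n-t)\tan\theta_n\,(\cos\theta_n)^{-t}\,\mathbb E[\sin(\theta_nS_t^-)].$$

Since $\mathbb E|S_t|^3=O(t^{3/2})$, the expectation equals $\theta_n\beta_t+O(n^{-3/2})$. Hence $G\sim(\pi/6)^{3/2}n^{-1/2}$. ■
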